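# Margin-based sampling in high dimensions: A short proof that passive learning wins

Claude

*Autonomous unpublished manuscript*

## Abstract

Țifrea, Clarysse and Yang showed that, in high dimensions, labeling the points closest to the Bayes optimal decision boundary gives a worse max-margin classifier than labeling points at random. We give a short proof of their theorem, with its stated constants. We compare the classifier with a weighted average of the data, whose weights solve the max-margin problem for the noise coordinates alone. These weights are exchangeable and independent of the signal, so the theorem reduces to a comparison of two sample means. We never need to know which points are support vectors.

## 1 Introduction

Labels are often the expensive part of a classification problem. Margin-based active learning (M-AL) spends them on points near a decision boundary, and in low dimensions it can need far fewer labels than passive learning (PL) [2]. In high dimensions the comparison can reverse. Sorscher et al. [10] found such a reversal with methods from statistical mechanics. Data selection has since been analyzed precisely in the limit where sample size and dimension grow proportionally [5, 6].

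Țifrea, Clarysse and Yang [12] gave a finite-sample theorem: M-AL loses to PL even if the labels are noiseless and the sampler knows the optimal boundary. The only proof we know is theirs. It bounds the classifier on the event that every labeled point is a support vector, and then estimates the probability of that event. It also needs two kinds of noise margin and an order statistic of the unlabeled pool. The support vector event is delicate: for isotropic Gaussian data it requires dimension of order $n\log n$, where $n$ is the number of labels [1]. Shamir [9] avoids it in a related asymptotic problem by perturbing around exactly orthogonal noise vectors.

This paper makes three contributions.

1. We prove a deterministic two-sided bound on the direction of the max-margin classifier. It takes a few lines and assumes nothing about support vectors (Lemma 3).
2. We deduce the main theorem of [12], on oracle M-AL, from a second moment calculation and Chernoff's bound (Theorem 2). For a fixed signal distribution, we obtain a better probability once the dimension exceeds a constant multiple of $n$.
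3. We apply the same lemma to the companion result of [12] on two-stage M-AL. We show that its printed bound is not uniform in the signal strength, and we give a bound that is (Appendix C).

From [12] we keep the description of the error by one ratio and the idea of comparing with the margin of the noise. We use none of its lemmas. Appendices A and B contain the whole proof of the main theorem.

## 2 Pool-based sampling for classification

The learner has a budget of $n$ labels. It receives $k=\rho n\ge1$ i.i.d. labeled points in $\mathbb R^d$, called the *seed*, and an independent pool of $n_u$ i.i.d. unlabeled points. It returns the max-$\ell_2$-margin classifier of its labeled set, which is the limiting direction of gradient descent on the logistic loss [11].

**Oracle M-AL** labels the $n-k$ pool points closest to the Bayes optimal boundary and returns $\hat\theta_{\rm or}$.

**Two-stage M-AL** uses the boundary of the classifier trained on the seed instead, and returns $\hat\theta_{\rm two}$.

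**Passive learning** trains on its own independent sample of $n$ i.i.d. labeled points and returns $\hat\theta_{\rm unif}$.

We write $\mathrm{Err}(\theta)=\mathbb P(y\langle\theta,x\rangle<0)$ and study the gap
$$\Gamma=\mathrm{Err}(\hat\theta_{\rm or})-\mathrm{Err}(\hat\theta_{\rm unif}).$$

## 3 Theoretical analysis of oracle M-AL in high dimensions

### 3.1 The max-$\ell_2$-margin solution as a nearest point

If $x^*$ is the point of a compact convex set nearest to the origin, then
$$\langle x^*,x-x^*\rangle\ge0\quad\text{for every $x$ in the set.}\tag{1}$$

For separable data, let $\hat\theta$ be the nearest point of the convex hull of the vectors $y_ix_i$. By (1), its direction has margin at least $\|\hat\theta\|$. Any other unit vector $v$ has margin at most $\langle v,\hat\theta\rangle<\|\hat\theta\|$. So $\hat\theta$ is the max-margin classifier. This description is classical [4].

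### 3.2 Data distribution and population error

Put $m=d-1$. In the model of [12], $y$ is a uniform sign, independent of $yx=(S,z)$. The *signal* $S$ is $N(\mu,\sigma^2)$ conditioned to be positive, and the *noise* $z\sim N(0,I_m)$ is independent of $S$. The optimal boundary is $\{x_1=0\}$, and $S$ is the distance to it. We write $\nu$ and $\tau$ for the mean and standard deviation of $S$, called $\mu_{tr}$ and $\sigma_{tr}$ in [12].

The *tilt* of $\theta=(\theta_1,\tilde\theta)$ with $\theta_1>0$ is $\alpha(\theta)=\|\tilde\theta\|/\theta_1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Conditioning on $S$ gives
$$\mathrm{Err}(\theta)=\Psi(\alpha(\theta)),\qquad \Psi(\alpha)=\mathbb E\,\Phi(-S/\alpha).$$
The function $\Psi$ is strictly increasing on $(0,\infty)$. We set $\Psi=0$ on $(-\infty,0]$.

For a labeled set, $s\in(0,\infty)^n$ is the vector of signals and $\bar s$ is their mean. The matrix $Z\in\mathbb R^{m\times n}$ has the noise vectors as columns.

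### 3.3 Warm-up: two labeled points

Take the vectors $y_ix_i$ to be $(1,2,0)$ and $(2,0,2)$. Both are support vectors, and $\hat\theta=\frac23(2,2,1)$ has tilt $\sqrt5/2$. Their average $(\frac32,1,1)$ has the smaller tilt $2\sqrt2/3$, because the classifier puts extra weight on the weaker signal.

The deterministic lemma of [12, Appendix B.4] gives the tilt of the average as an upper bound, so this example shows that it needs a correction. Lemma 3 supplies one.

### 3.4 Main result

**Assumption.** As in [12], $n_u>\max(10^3n,10^5)$, $0\le\mu<2\sigma$ and $m>n$.

Let $c_1=0.06059$, and define
$$K=\sqrt{\frac mn},\qquad L=\nu-\frac{t\tau}{\sqrt n},\qquad M=\rho\Big(\nu+\frac{t\tau}{\sqrt{\rho n}}\Big)+(1-\rho)c_1\nu .$$
Throughout, $0<t<\sqrt n\,\nu/\tau$. This restriction is implicit in [12], where $L$ is the denominator of an upper bound on a tilt. It implies $c_1\nu\le M\le2\nu$.

**Theorem 1 (informal).** *If $d\gg n$, then with high probability*
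$$\Gamma\ge\Psi\Big(\frac{(1-\epsilon)K}{M}\Big)-\Psi\Big(\frac{(1+\epsilon)K}{L}\Big),$$
*where $\epsilon\to0$ as $d/n\to\infty$. If also $\rho<1/2$ and $n$ is large, then $\Gamma>0$.*

Theorem 2 in Appendix A is the formal statement.

### 3.5 Proof sketch and interpretation

**Proof intuition.** By Section 3.1, $\hat\theta=(\langle p,s\rangle,Zp)$, where $p$ minimizes $\langle p,s\rangle^2+\|Zp\|^2$ over probability vectors. Let $w$ minimize the second term alone. Passing from $w$ to $p$ cannot lower the noise term, so it cannot raise the signal term. Hence
$$\alpha(\hat\theta)\ge\frac{\|Zw\|}{\langle w,s\rangle}.$$
Inequality (1) shows that this bound is almost an equality in high dimensions. The weights $w$ are nearly uniform and do not depend on the signals, so $\alpha(\hat\theta)\approx K/\bar s$.

**Interpretation.** To first order, the sampler affects the error only through the mean signal of its labeled set. This mean is about $\nu$ for PL and little more than $\rho\nu$ for oracle M-AL.

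## 4 Discussion and future work

The approximation $\alpha(\hat\theta)\approx K/\bar s$ needs only a second moment bound on the signals and their independence from the noise. It therefore applies to other selection rules based on the true margin. It does need $K$ to be large compared with $1+\sigma$. We leave open whether there is an equally short analysis for stronger signals, or for M-AL that retrains after every query.

## A Formal statement and proof of the main result

Constants in $O(\cdot)$ are universal unless we say otherwise. The letter $C$ denotes a sufficiently large universal constant, chosen after them.

### A.1 Standard facts

**Gaussian matrices.** With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $m\times n$ matrix are within $\sqrt n+x$ of $\sqrt m$ [13, Corollary 5.35]. Taking $x=4$, they are within $5\sqrt n$ of $\sqrt m$ with probability at least $0.999$.

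**Binomial variables.** If $B$ is binomial and $0<\delta<1$, then $\mathbb P(B\le(1-\delta)\mathbb EB)\le e^{-\delta^2\mathbb EB/2}$ [7, Chapter 4].

**The truncated Gaussian.** We have $\mathbb ES^j=O(\sigma^j)$ for $j=1,2,3$. Since $\nu$ increases with $\mu$, also $\nu\ge\sigma\sqrt{2/\pi}$.

Let $\Lambda(x)=\log\mathbb Ee^{x(S-\nu)}$ and $H=\phi/(1-\Phi)$. Then $\Lambda''(x)$ is the variance of $N(\mu+x\sigma^2,\sigma^2)$ conditioned to be positive, which equals $\sigma^2(1-H'(-\mu/\sigma-x\sigma))$. The function $H$ is increasing and convex on $\mathbb R$ [8], and $H'(0)=2/\pi$. So $\Lambda''$ is increasing and at most $\sigma^2$, while $\tau^2=\Lambda''(0)\ge(1-2/\pi)\sigma^2>\sigma^2/3$. Therefore
$$\Lambda(-x)\le\tau^2x^2/2,\qquad\Lambda(x)\le3\tau^2x^2/2\qquad(x\ge0).\tag{2}$$

### A.2 Formal statement of Theorem 1

The bounds in [12, Appendix B.2] use
$$\alpha_{\rm PL}=\frac{\sqrt{K^2+2t/\sqrt n}}{L},\qquad\alpha_{\rm or}=\frac{K-1-t}{M}-1 .$$
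The conclusions of the theorem and corollary stated there are
$$\Gamma\ge\Psi(\alpha_{\rm or})-\Psi(\alpha_{\rm PL}),\tag{3}$$
$$\Gamma>0\quad\text{provided that}\quad\rho<\frac12-\frac{1+\sqrt2}{2}\,\frac{t\tau}{\sqrt n\,\nu}.\tag{4}$$

**Theorem 2.** *Under the Assumption, the following hold.*

**(a)** *If $K\ge C(1+\sigma^3)$, then (3) and (4) hold with probability at least $0.99-e^{-t^2/2}$.*

**(b)** *There is $c=c(\mu,\sigma,n_u)>0$ such that, for all $d$, (3) and (4) hold with probability at least*
$$0.99\,(1-2e^{-t^2/2})^5\,(1-e^{-cd/n}).\tag{5}$$

**(c)** *If $K\ge C(1+\sigma)$, then (4) holds with probability at least $0.99-e^{-t^2/2}$. Moreover, with probability at least $0.99-2e^{-t^2/6}$,*
$$\alpha(\hat\theta_{\rm or})\ge\frac{(1-\epsilon)K}{M},\qquad\alpha(\hat\theta_{\rm unif})\le\frac{(1+\epsilon)K}{L},\qquad\epsilon=O\Big(\frac{1+\sigma^2}{K^2}+\frac1{\sqrt m}\Big).$$

Part (b) is the formal statement of [12]. There $c$ is required to be independent of the dimension, and it comes from a lemma whose constant depends on $\nu$, $\tau$ and $n_u$. Since $c$ is unspecified, (5) says little until $d/n$ is large. Parts (a) and (c) say how large is enough, with no dependence on $n_u$.

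### A.3 Proof of Theorem 2

**Step 1: The tilt is determined by the mean signal.** We use two lemmas, proved in Appendix B.

**Lemma 3 (Comparison with the noise-only problem).** *Let $s\in(0,\infty)^n$, and let $Z$ have least singular value $\ell>0$. Let $w$ minimize $\|Zw\|$ over probability vectors, and put $\lambda=\|s\|^2/\ell^2$. Then*
$$\frac{\|Zw\|}{\langle w,s\rangle}\le\alpha(\hat\theta)\le(1+\lambda)^{3/2}\,\frac{\|Zw\|}{\langle w,s\rangle}.$$

**Lemma 4 (Tilt under independent noise).** *Let $Z$ be standard Gaussian and independent of $s\in(0,\infty)^n$. Suppose that $\mathbb E\|s\|^2\le n\,\mathbb ES^2$ and $K\ge C(1+\sigma)$. With probability at least $0.997$, we have $\bar s=O(\sigma)$ and*
$$\frac K{\alpha(\hat\theta)}=\Big(1+O\Big(\frac{1+\sigma^2}{K^2}\Big)\Big)\bar s+O\Big(\frac\sigma{\sqrt m}\Big).$$

Assume $K\ge C(1+\sigma)$ until Step 4. Lemma 4 applies to PL. It also applies to oracle M-AL, which selects by signal alone and takes the smallest signals. Write $r=K/\alpha(\hat\theta)$, and use subscripts $P$ and $A$ for the passive and active samples.

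**Step 2: Comparing the mean signals.** The density of $S$ is at least $\phi(2)/\sigma$ on $(0,2\sigma)$, and $c_1\nu>0.048\sigma$. Hence
$$\mathbb P(S\le c_1\nu)\ge0.048\,\phi(2)>1/400.\tag{6}$$
The number of pool signals below $c_1\nu$ is thus binomial with mean above $\max(2.5n,250)$. Except with probability $e^{-45}$ it is at least $n$, and then every queried signal is at most $c_1\nu$. We work on this event and the two events of Lemma 4. Together they have probability at least $0.993$.

Put $X=\nu-\bar s_P$ and $Y=\frac1n\sum_{i\in\rm seed}(s_i-\nu)$. Then
$$\bar s_P-\bar s_A\ge(1-\rho)(1-c_1)\nu-X-Y,$$
whereas
$$L-M=(1-\rho)(1-c_1)\nu-(1+\sqrt\rho)\,t\tau/\sqrt n .$$
By (2) and independence, for $x\ge0$,
$$\log\mathbb Ee^{x(X+Y)}\le\frac{(1+3\rho)\tau^2x^2}{2n}\le\frac{(1+\sqrt\rho)^2\tau^2x^2}{2n}.$$
(We treat $X$ and $Y$ together because $S$ is not sub-Gaussian with parameter $\tau$; see [3].)

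We may assume that $t'=t-0.001$ is positive, since otherwise (a) and (c) are empty. By Chernoff's bound, $X+Y\le(1+\sqrt\rho)t'\tau/\sqrt n$ except with probability $e^{-t'^2/2}\le e^{-t^2/2}+0.001$. In that case
$$\bar s_P-\bar s_A\ge L-M+0.001\,\tau/\sqrt n .$$
The last term absorbs the additive errors of Lemma 4, which are $O(\tau/(K\sqrt n))$. So, with probability at least $0.99-e^{-t^2/2}$,
$$r_P-r_A\ge L-M-O\Big(\frac{\sigma(1+\sigma^2)}{K^2}\Big),\qquad r_P,\,r_A=O(\sigma).\tag{7}$$

**Step 3: From tilts to errors.**

*Proof of (c).* The condition in (4) gives $\rho<1/2$ and
$$(1+\sqrt\rho)\frac{t\tau}{\sqrt n}\le\frac{1+1/\sqrt2}{1+\sqrt2}(1-2\rho)\nu\le\frac{(1-\rho)\nu}{\sqrt2}.$$
Hence $L-M\ge\nu/10$. By (7) we get $r_P>r_A$, which means $\Gamma>0$.

For the separate bounds, apply Chernoff's bound to $X$ and $Y$ separately. Except with probability $e^{-t'^2/2}+e^{-t^2/6}$, we get $\bar s_P\ge L+0.001\tau/\sqrt n$ and $\bar s_A\le M$. Insert these in Lemma 4 and use $M\ge c_1\nu$.

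*Proof of (a).* It remains to deduce (3) from (7). Since $\Phi(-x)=\frac12-x/\sqrt{2\pi}+O(|x|^3)$,
$$\Psi(K/r)=\frac12-\frac{\nu}{\sqrt{2\pi}K}\Big(r+O\Big(\frac{\sigma^5}{K^2}\Big)\Big)\qquad\text{for }0<r=O(\sigma).$$
Put $M'=M+M(1+M)/K$, which is $O(\sigma)$. We have $\alpha_{\rm PL}\ge K/L$. The inequality $1-x\le1/(1+x)$ with $x=(1+M)/K$ gives $\alpha_{\rm or}\le K/M'$. Expanding at $r_A$, $r_P$, $M'$ and $L$, and using (7), we find
$$\Gamma-\Psi(\alpha_{\rm or})+\Psi(\alpha_{\rm PL})\ge\frac{\nu}{\sqrt{2\pi}K}\Big(\frac{M(1+M)}K-O\Big(\frac{\sigma(1+\sigma^4)}{K^2}\Big)\Big).$$
As $M>0.048\sigma$, the right side is positive when $K\ge C(1+\sigma^3)$.

**Step 4: The remaining dimensions.** If $K\ge C(1+\sigma^3)$, then (b) follows from (a). Indeed, $0.99(1-2x)^5$ is at most $0.99-x$ for $0\le x\le\frac12$, and is negative for larger $x$.

For given $\mu$, $\sigma$ and $n_u$, only finitely many triples $(d,n,k)$ remain. For each of them, the following event has positive probability and does not involve $t$:

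- every passive point satisfies $\|z_i\|<Ks_i/\nu$;
- every seed and pool point has first noise coordinate above $Ks_i/(c_1\nu)$.

Both conditions are preserved by convex combinations. On this event, therefore,
$$\alpha(\hat\theta_{\rm unif})<K/\nu\le\alpha_{\rm PL},\qquad\alpha(\hat\theta_{\rm or})>K/(c_1\nu)\ge\alpha_{\rm or},$$
which gives (3) and (4). Choose $c$ so that, for each triple, $cd/n$ is below the probability of this event. ∎

## B Proofs of the lemmas

### B.1 Proof of Lemma 3

Write $\hat\theta=(a,Zp)$, where $p$ is a probability vector and $a=\langle p,s\rangle>0$. Put $a_0=\langle w,s\rangle$. Inequality (1) for the two minimization problems reads
$$a(a_0-a)+\langle Zp,Z(w-p)\rangle\ge0,\qquad\langle Zw,Z(p-w)\rangle\ge0.$$
We add these, as in the usual proof that projections are nonexpansive, to get $\|Z(w-p)\|^2\le a(a_0-a)$.

Every vector $v$ satisfies $\langle v,s\rangle^2\le\|s\|^2\|v\|^2\le\lambda\|Zv\|^2$. Taking $v=w-p$ gives $(a_0-a)^2\le\lambda a(a_0-a)$, so
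$$a\le a_0\le(1+\lambda)a.$$
Taking $v=w$, and using the minimality of $w$ and of $p$, gives
$$\|Zw\|^2\le\|Zp\|^2\le a_0^2+\|Zw\|^2\le(1+\lambda)\|Zw\|^2.$$
Since $\alpha(\hat\theta)=\|Zp\|/a$, the lemma follows. ∎

### B.2 Proof of Lemma 4

Let $u=(1/n,\dots,1/n)$, and let $w$, $\ell$ and $\lambda$ be as in Lemma 3. Almost surely $Z$ is injective, so $w$ is unique.

The vector $Zu\sim N(0,I_m/n)$ is independent of the $(n-1)$-dimensional space $V=Z(u^\perp)$. So the length $\xi$ of its projection onto $V$ satisfies $\mathbb E\xi^2<1$. Now $Zw-Zu\in V$ and $\|Zw\|\le\|Zu\|$. Thus $Zw$ has the same component orthogonal to $V$ as $Zu$, and its component in $V$ has length at most $\xi$. This gives
$$\|Zu\|^2-\xi^2\le\|Zw\|^2\le\|Zu\|^2,\qquad\|Z(w-u)\|\le2\xi.\tag{8}$$

The event $F=\{\ell\ge\sqrt m/2\}$ has probability at least $0.999$ once $K\ge10$. Put $h=(w-u)\mathbf 1_F$, so that $\mathbb E\|h\|^2\le16/m$ by (8). Permuting the columns of $Z$ permutes the entries of $h$. These entries are therefore exchangeable, and they sum to zero, so $\mathbb Eh_ih_j\le0$ for $i\ne j$. Since $s$ is positive and independent of $h$,
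$$\mathbb E\langle h,s\rangle^2\le\sum_i\mathbb Eh_i^2\,\mathbb Es_i^2\le\frac{16}{mn}\,\mathbb E\|s\|^2=O\Big(\frac{\sigma^2}m\Big).$$
Also $\|Zu\|^2/K^2$ has the law of $\chi^2_m/m$, with mean $1$ and variance $2/m$.

Apply Markov's inequality four times, each with failure probability $0.0005$. With probability at least $0.997$, the event $F$ holds and
$$\xi^2=O(1),\quad\frac{\|Zu\|^2}{K^2}=1+O\Big(\frac1{\sqrt m}\Big),\quad\|s\|^2=O(n\sigma^2),\quad\langle w,s\rangle=\bar s+O\Big(\frac\sigma{\sqrt m}\Big).$$
Then $\bar s=O(\sigma)$ and $\lambda=O(\sigma^2/K^2)$. By (8), $\|Zw\|/K=1+O(K^{-2}+m^{-1/2})$. Substituting in Lemma 3 completes the proof. ∎

## C Extension to two-stage M-AL

The main theorem does not depend on this appendix. The companion theorem in [12, Appendix B.3] is (3) with $\hat\theta_{\rm two}$ in place of $\hat\theta_{\rm or}$, and with $\alpha_{\rm or}$ replaced by
$$\alpha_{\rm two}=\frac{K-\sqrt{2\log n_u}-1-t}{\rho C_{\rm seed}+(1-\rho)\Big(0.061\nu+\sqrt{\frac{2\log n_u}{C_{\rm seed}}}\big(\frac{m+\tau t}{k}\big)^{1/4}+t\Big)}-1 .$$
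There $C_{\rm seed}$ is a constant within $t\tau/\sqrt k$ of $\nu$. We take $C_{\rm seed}=\nu+t\tau/\sqrt k$.

Below, the classifier trained on the seed is proportional to $(1,\beta v)$, where $\|v\|=1$. A pool point $(s_i,z_i)$ has *score* $q_i=s_i+\beta g_i$, where $g_i=\langle v,z_i\rangle$. The points with smallest $|q_i|$ are queried.

### C.1 The printed bound

**Proposition 5.** *Under the Assumption, the printed two-stage inequality holds with probability at least (5), for some $c=c(\mu,\sigma,n_u)>0$. The constant $c$ cannot be chosen independently of $\sigma$.*

*Proof.* In this proof, implied constants may depend on the parameters held fixed. Note that $\Psi(\alpha_{\rm two})\le\Psi(\alpha_{\rm or})$, so Theorem 2(b) covers $\rho=1$.

Fix $k<n$ and let $d\to\infty$. By the law of large numbers, the Gram matrix of all the noise vectors is $m(I+o(1))$ in probability. By Lemma 3, $\alpha(\hat\theta_{\rm two})\ge d^{1/3}$ with probability tending to one. Since $\frac12-\Psi(\alpha)\sim\nu/(\sqrt{2\pi}\alpha)$, the error gap is then at least $-O(d^{-1/3})$.

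On the other hand, $\alpha_{\rm two}\le O(d^{1/4})$ uniformly in $t$, and $\alpha_{\rm PL}\ge K/\nu$. So the printed lower bound is at most $-\Omega(d^{-1/4})$. This proves the inequality for large $d$. The event of Step 4 handles the finitely many remaining triples.

For the second claim, fix $\mu=0$, $\rho=1/4$, $t=4$, $n=10^4$ and $n_u$. Let $\sigma\to\infty$ with $m=\lceil\sigma^5\rceil$. The Gram matrix estimate gives $w\to u$ and $\lambda\to0$ in Lemma 3. Thus $K/\alpha(\hat\theta)=(1+o(1))\bar s$ in probability for both learners. In the same way, $\beta$ has order $\sigma^{3/2}$.

As $\beta\gg\sigma$, with probability tending to one the queries are the points with smallest $|g_i|$. These points have i.i.d. signals, independent of the seed. The error gap is therefore positive with probability tending to $1/2$.

However, the radical term in the denominator of $\alpha_{\rm two}$ is $O(\sigma^{3/4})=o(\nu)$. So eventually $\alpha_{\rm two}>\alpha_{\rm PL}$, and the printed lower bound is positive. For fixed $c$, (5) eventually exceeds $0.98$, a contradiction. ∎

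The printed bound thus holds for large $d$ only because it becomes negative there. The discrepancy arises in [12, Appendix C.2], where $\max_i\beta g_i$ is bounded by $\sqrt{2\beta\log n_u}+t$ although it scales linearly in $\beta$.

### C.2 A bound with universal constants

**Theorem 6.** *Under the Assumption, let $K\ge C(\sigma+\sqrt{\log n_u})$, and let $\bar s_{\rm seed}$ be the mean signal of the seed. With probability at least $0.99$,*
$$\alpha(\hat\theta_{\rm two})\ge\frac{(1-\epsilon)K}{\rho\,\bar s_{\rm seed}+(1-\rho)\big(c_1\nu+O(\sqrt{m/k}\,/\nu)\big)},\qquad\epsilon=O\Big(\frac{(\log n_u)^{1/4}}{\sqrt K}\Big).$$

*Proof.* **The seed.** The density of $S$ is at most $1/\sigma$. If $\bar s_{\rm seed}<\sigma/4000$, then at least half of the seed signals are below $\sigma/2000$. By Markov's inequality this has probability at most $0.001$. Apply Lemma 4 to the seed, and Markov's inequality to its squared signals. Except with probability $0.005$,
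$$\bar s_{\rm seed}\ge\sigma/4000,\qquad\beta=O(\sqrt{m/k}\,/\nu),\qquad\sum_{i\in\rm seed}s_i^2=O(k\sigma^2).$$

**The queried signals.** Condition on the seed. By (6), $\mathbb P(|q_i|\le c_1\nu+\beta)\ge0.68/400$. By the binomial bound, all queries satisfy $|q_i|\le c_1\nu+\beta$ except with probability $e^{-13}$.

Now condition on all the scores too, which fixes the queries. The law of $s_i$ is then $N(\mu',\sigma'^2)$ conditioned to be positive. For such a query,
$$\sigma'=\frac{\beta\sigma}{\sqrt{\beta^2+\sigma^2}}\le\min(\beta,\sigma),\qquad\mu'=\frac{\mu\beta^2+q_i\sigma^2}{\beta^2+\sigma^2}\le c_1\nu+3\sigma'.$$
This law is stochastically increasing in $\mu'$. At $\mu'=c_1\nu+3\sigma'$, the conditioning event has probability at least $1/2$. Hence $(s_i-c_1\nu)_+^2$ has conditional mean at most $20\sigma'^2$.

Apply Markov's inequality to the sum over the queries, and then Cauchy–Schwarz. Except with probability $0.001$, we get $\|s\|^2=O(n\sigma^2)$, and $\bar s$ is at most the denominator in the theorem.

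**The noise.** In each queried column of $Z$, replace the coordinate $g_i$ along $v$ by a fresh standard normal variable. Given the seed, the selection is independent of the other noise coordinates, so the new matrix $Z'$ is standard Gaussian. A union bound over the pool and the fresh variables gives $\|Z-Z'\|_{\rm op}=O(\sqrt{n\log n_u})$, except with probability $0.001$.

Put $\delta=\sqrt{\log n_u}/K$. Except with a further probability $0.001$, all singular values of $Z$ are $\sqrt m\,(1+O(\delta))$. Since $\|w\|\le\|Zw\|/\ell\le\|Zu\|/\ell$, we get $\|w-u\|^2=\|w\|^2-1/n=O(\delta/n)$. Therefore
$$\langle w,s\rangle\le\bar s+O(\sigma\sqrt\delta),\qquad\|Zw\|\ge\ell/\sqrt n\ge(1-O(\delta))K.$$
The denominator in the theorem is at least $\sigma/4000$, so the lower bound of Lemma 3 gives the claim. The failure probabilities sum to less than $0.01$. ∎
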